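\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bt}{\bar\theta}

\begin{document}

\title{Parallel strips as exact solutions of some regional control problems for population dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal subregion $\omega$ in a class of finite horizon control problems for nonlinear reaction-diffusion systems on a square, with spatially uniform data. We assume that the relaxed problem, in which $\omega$ is replaced by a density, has a unique and nondegenerate minimizer, and that this is a constant $\bt\in(0,1)$. If $\bt$ is within an absolute (non-explicit) distance of $1/2$, then for every large integer $N$ the best region with boundary length at most $N$ is exactly an array of equally spaced parallel strips. The same array is optimal when length has a suitable price, of order $N^{-3}$. The system needs no variational or order structure. Strips are not optimal for $\bt$ near $0$ or $1$, but they are optimal for every $\bt$, among piecewise smooth regions, if a fee of order $N^{-4}$ is paid for each boundary curve which does not cross the habitat. We apply this to harvesting over a short season and, under explicit conditions, to an age-structured pest with diffusion and logistic term. We also find the least area needed to eradicate this pest with boundary length at most $N$, when $N$ is large and the growth rate is close to half the maximal effort.
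\end{abstract}
\noindent
\textbf{Keywords} Regional control; population dynamics; shape optimization; eradication; Minkowski functionals.

\section{Introduction}

Many works have studied how to control a diffusing population by acting on a part of its habitat only (e.g. \cite{AACM}, \cite{AC}, \cite{ACM}, \cite{GM}). Ani\c{t}a, Ani\c{t}a, Capasso and Mo\c{s}neagu \cite{AACM} single out the choice of this part as the main task. They pose it for a harvesting problem and for the eradication of an age-structured pest, with a price on the area of the region and on the length of its boundary, and they derive a level set descent method. Such a method improves a given region but does not identify the best one. Here we find the global optimum, for a range of parameters, in both problems and for general reaction-diffusion systems.

The habitat is $\Omega=(0,1)^2$, as in the numerical tests of \cite{AACM}. For a measurable $\theta:\Omega\to[0,1]$ let $z(x,t)\in\R^k$ solve
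\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_tz-D\Delta z=G(t,z,\theta(x)):=f(t,z)+\theta(x)b(t,z), & (x,t)\in\Omega\times(0,T)\\
\partial_\nu z=0, & (x,t)\in\partial\Omega\times(0,T)\\
z(x,0)=z_0, & x\in\Omega .
\end{array}\right.
\end{equation}
Here $D$ is a positive diagonal matrix, $z_0\in\R^k$, $f$ describes the free dynamics and $b$ the effect of the control. Acting in a subregion $\omega$ means taking $\theta=\chi_\omega$. Given $q_T\in\R^k$ and $\alpha,\beta>0$, put
$$\Phi(\theta)=\int_\Omega q_T\cdot z(x,T)\,dx+\beta\int_\Omega\theta\,dx .$$
(A running cost can be included by adding a component to $z$.) The regional control problem is
\begin{equation}\label{P}
\underset{\omega\subset\Omega}{Minimize}\quad J_\alpha(\omega)=\Phi(\chi_\omega)+\alpha P(\omega),
\end{equation}
where $P(\omega)$ is De Giorgi's perimeter of $\omega$ in $\Omega$. Sets which differ by a null set are identified.

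For a constant $\vartheta\in[0,1]$ we write $\phi(\vartheta)=\Phi(\vartheta)$. The corresponding state $z_\vartheta(t)$ solves an ordinary differential equation, and so does the adjoint state:
$$-\dot q_\vartheta=\partial_zG(t,z_\vartheta,\vartheta)^{\top}q_\vartheta,\qquad q_\vartheta(T)=q_T .$$
For a distinguished constant $\bt$ we denote them by $\bar z,\bar q$, and we put
$$\bar A=\partial_zG(t,\bar z,\bt),\quad \bar b=b(t,\bar z),\quad \bar p=\partial_zb(t,\bar z)^{\top}\bar q,\quad W=\int_0^T\bar p\cdot D^{-1}\bar b\,dt .$$
The second order term of $\Phi$ at $\bt$, along a normalized eigenfunction of $-\Delta$ with eigenvalue $\mu$, is
$$\sigma(\mu)=\int_0^T\Big(\bar p\cdot e_\mu+\frac12\,\bar q\cdot\partial_z^2G(t,\bar z,\bt)[e_\mu,e_\mu]\Big)dt,$$
where $\dot e_\mu=(\bar A-\mu D)e_\mu+\bar b$ and $e_\mu(0)=0$. In particular $2\sigma(0)=\phi''(\bt)$. We work under these hypotheses:
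\begin{description}
\item[{\bf (H1)}] $f$, $b$ and their first two derivatives in $z$ are bounded and Lipschitz in $(t,z)$;
\item[{\bf (H2)}] $\Phi$ has a unique minimizer in $L^\infty(\Omega;[0,1])$, which is a constant $\bt\in(0,1)$;
\item[{\bf (H3)}] $W>0$, and $\sigma(\mu)>0$ for every eigenvalue $\mu=\pi^2(i^2+j^2)$, $i,j\in\mathbb Z$.
\end{description}
If the solutions of \eqref{state} are bounded uniformly in $\theta$, the bounds in (H1) are obtained by a cut-off.

For an integer $N\ge1$ and $\theta\in(0,1)$, we call \emph{$(N,\theta)$-patterns} the four sets
$$\{x\in\Omega:\ \mathrm{dist}(Nx_i,\,j+2\mathbb Z)<\theta\},\qquad i\in\{1,2\},\ j\in\{0,1\}.$$
Each is an array of equally spaced strips, with area $\theta$ and perimeter $N$.

We extend sets and functions from $\Omega$ to the torus $\T=(\R/2\mathbb Z)^2$ by even reflection. A subset of $\T$ is \emph{regular} if it is an open Lipschitz set bounded by finitely many disjoint, piecewise $C^{1,1}$, simple closed curves. A subregion of $\Omega$ is regular if its extension is. In this case $n(\omega)$ is the number of components of $\partial\omega\cap\Omega$ which do not join two opposite sides of $\Omega$.

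\begin{teo}\label{main}
There is an absolute constant $\varepsilon_0>0$ with the following property. Assume (H1)--(H3). For all sufficiently large integers $N$ there are numbers
$$\theta_N=\bt+O(N^{-2}),\qquad \alpha_N=\Big(\frac23W\bt^2(1-\bt)^2+o(1)\Big)N^{-3}$$
such that:

(i) If $|\bt-1/2|\le\varepsilon_0$, then the minimizers of $J_{\alpha_N}$ among all measurable subregions are exactly the $(N,\theta_N)$-patterns. These are also exactly the minimizers of $\Phi(\chi_\omega)$ under the constraint $P(\omega)\le N$.

(ii) For any $\bt\in(0,1)$ and any $\gamma\ge WN^{-4}$, the minimizers of $J_{\alpha_N}(\omega)+\gamma\,n(\omega)$ among regular subregions are exactly the $(N,\theta_N)$-patterns.

(iii) If $\min\{\bt,1-\bt\}\le\varepsilon_0$, then no regular subregion with $n(\omega)=0$, and in particular no pattern, minimizes $J_{\alpha_N}$.
\end{teo}

The lower bound on $N$ depends on the model, while $\varepsilon_0$ does not. We obtain $\varepsilon_0$ by compactness, so it is not explicit. We do not identify the optimal region for prices between two consecutive $\alpha_N$, or for non-uniform data.

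The closest earlier results concern the Ohta--Kawasaki energy, that is, the perimeter plus the squared $H^{-1}$ norm of $\chi_\omega-\bt$. After the partial results of \cite{ACO} and \cite{MS}, and the work \cite{DR} on related energies, Reggiani proved that strips minimize it in compatible domains, for $\bt=1/2$ \cite{R1} and for $\bt$ near $1/2$ \cite{R2}. Those proofs use the fact that the bulk term is a quadratic form given by one linear elliptic equation. This energy is the leading term of $J_\alpha-\Phi(\bt)$ for small $\alpha$, but the leading term does not determine the exact minimizers. As far as we know, Theorem \ref{main} is the first result of this kind for a nonlinear evolution problem. Its proof does not use \cite{R1} or \cite{R2}.

In Section 2 we prove Theorem \ref{main}. We transplant the state and the adjoint state of a pattern onto an arbitrary region, by means of the distance to its boundary. The main new observation is that both transplanted functions fail to solve their equations by almost constant multiples of one and the same distribution. The error in the cost is therefore positive, although the problem has no variational structure. What remains is estimated by the three Minkowski functionals. The Euler--Poincar\'e characteristic, which \cite{AACM} mentions but does not use, turns out to be the only obstruction to the optimality of strips.

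Several tools are borrowed. Test functions of the distance come from the method of interior parallels (see \cite{PW}, and \cite{TZ} for obstacles of given length). We smooth a region by the $L^1$ total variation model of \cite{CE}. The expansion of a cost through two residuals is familiar from error estimation \cite{BR}. An estimate with the same role as our Lemma \ref{defect}, also based on the two faces of a thin layer, appears in \cite{R2}.

In Section 3 we turn to the age-structured pest of \cite{AACM}. We apply Theorem \ref{main} to the finite horizon problem posed there, and then we treat eradication itself.

\section{A geometric method to identify the optimal subregion}

In Subsections 2.1--2.4, areas, perimeters and spatial integrals are taken on $\T$ unless otherwise stated. Reflection multiplies them by $4$. The functionals $\Phi$ and $J_\alpha$ keep their meaning. We denote by $\E(F)$ the Euler--Poincar\'e characteristic of a regular set $F$. Since $\E(\T\setminus\overline F)=-\E(F)$, and a component has positive characteristic only if it is a topological disc,
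\begin{equation}\label{discs}
|\E(F)|\le\text{the number of components of $F$ or of $\T\setminus\overline F$ which are discs}.
\end{equation}

\subsection{Parallel sets and Minkowski functionals}

Fix numbers $h\in(0,1]$ and $\theta\in(0,1)$. Put $h_-=\theta h$, $h_+=(1-\theta)h$, $I=[-h_-,h_+]$, and let $\chi_-$ be the characteristic function of $[-h_-,0)$. Define $v$ on $I$ by $v(0)=0$ and
$$v'(\xi)=-(1-\theta)(\xi+h_-)\quad(\xi\le0),\qquad v'(\xi)=\theta(\xi-h_+)\quad(\xi\ge0).$$
Then $v''=\theta-\chi_-$, and $v'$ vanishes at both ends of $I$.

Let $F$ be an open set with locally Lipschitz boundary, in $\T$ or in $\R^2$. Let $u$ be the signed distance to $\partial F$, negative in $F$, truncated so that its values lie in $I$. (The distance to the empty set is infinite.) Then $|\nabla u|=1$ a.e. in $O=\{-h_-<u<h_+\}$ and $\nabla u=0$ a.e. elsewhere. We introduce the distribution
$$R_F=\Delta (v(u))+\chi_F-\theta=\Delta(v(u))-v''(u).$$
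We write $\|\cdot\|_{-1}$ for the norm of $H^{-1}(\T)$, and $\|\cdot\|_{-1,h}$ for the norm dual to $(\int|\nabla\zeta|^2+h^{-2}\zeta^2)^{1/2}$.

\begin{lem}\label{res}
(i) Let $Z'=mv'$ with $m$ Lipschitz on $I$, and give $Z''$ its limit value $mv''$ at the ends of $I$. Then
$$\Delta(Z(u))-Z''(u)=m(u)R_F .$$
(ii) If $F\subset\R^2$ and $R_F=0$, then $F=\{x:\mathrm{dist}(x\cdot\nu-s,2h\mathbb Z)<h_-\}$ for some unit vector $\nu$ and some $s\in\R$.
\end{lem}
\begin{proof}
(i) From $\nabla(Z(u))=m(u)\nabla(v(u))$ we get
$$\Delta(Z(u))=m(u)\Delta(v(u))+m'(u)v'(u)\chi_O ,$$
while $Z''(u)=m(u)v''(u)+m'(u)v'(u)\chi_O$.

(ii) The Laplacian of $v(u)$ equals $\theta-\chi_F$, so $v(u)\in W^{2,p}_{loc}$ for all finite $p$. This Laplacian never vanishes, and $v(u)$ takes at most two values outside $O$. Hence $O$ has full measure. In $O$ we may invert $v$, so $u\in W^{2,p}_{loc}(O)$ and $0=R_F=v'(u)\Delta u$. Thus $u$ is harmonic in $O$, and $2|\nabla^2u|^2=\Delta|\nabla u|^2=0$.

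On a component of $O$, then, $u$ equals an affine function $l$ of slope $1$. The component is open and relatively closed in the band $\{-h_-<l<h_+\}$, so it is the whole band. These bands are disjoint, hence parallel. They have width $h$ and fill the plane up to a null set. By the continuity of $u$, adjacent bands are mirror images.
\end{proof}

If $h=1/N$ and the set in (ii) is the extension of a subregion of $\Omega$, its symmetries force $\nu$ to be parallel to an axis and $s\in h\mathbb Z$. The subregion is then an $(N,\theta)$-pattern.

Given $\omega\subset\T$ of finite perimeter, we replace it by a minimizer $F$ of
\begin{equation}\label{clean}
E\longmapsto P(E)+\frac2{h_-}|\omega\setminus E|+\frac2{h_+}|E\setminus\omega|
\end{equation}
in one of two classes:
\begin{itemize}
\item[(a)] all sets of finite perimeter;
\item[(b)] when $\omega$ is regular, the finitely many regular sets whose boundary is a union of components of $\partial\omega$.
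\end{itemize}
In case (a) a minimizer exists by compactness in $BV$. It satisfies $P(F)\le P(E)+\Lambda|E\triangle F|$ for all $E$, with $\Lambda=2/\min h_\pm$. We recall two facts about planar sets which have this property for perturbations in discs of a fixed radius (\cite[Chapters 21, 26 and 28]{Ma}).
\begin{itemize}
\item Up to a null set they are open, with $C^1$ boundary. The length of the boundary in a disc is bounded in terms of $\Lambda$ and the radii. The first variation bounds the curvature by $\Lambda$, so $F$ is regular.
\item A sequence of such sets, with the same constants, has a subsequence converging in $L^1_{loc}$ to another such set. The boundaries converge locally in the Hausdorff distance, and the outer normals converge with them. So the convergence is locally $C^1$.
\end{itemize}
In both cases, comparison with $E=\omega$ gives
\begin{equation}\label{gain}
P(\omega)-P(F)\ge\frac2{h_-}|\omega\setminus F|+\frac2{h_+}|F\setminus\omega| .
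\end{equation}

\begin{lem}\label{tube}
Let $F$ minimize \eqref{clean} in class (a) or (b). Let $g$ be Lipschitz on $I$, zero at the ends, nondecreasing on $[-h_-,0]$ and nonincreasing on $[0,h_+]$. Then
$$\int_\T g(u)\,dx\le P(F)\int_Ig\,d\xi+2\pi\E(F)\int_I\xi g\,d\xi .$$
\end{lem}
\begin{proof}
No component $U$ of $\T\setminus\overline F$ lies in a disc of radius $\rho<h_+$. Otherwise the divergence theorem would give $2|U|\le\rho P(U)$, and adding $U$ to $F$ would lower \eqref{clean}. In the same way, no component of $F$ lies in a disc of radius $\rho<h_-$.

Let $0<\rho<h_+$. For a.e. $x$ the boundary of the closed disc $B=\overline B_\rho(x)$ meets $\partial F$ transversally and away from corners. Blaschke's kinematic formula (\cite[Chapter 7]{Sa}) reads
$$\int_\T\E(\overline F\cap B)\,dx=|F|+\rho P(F)+\pi\rho^2\E(F).$$
Its usual proof applies on $\T$. By the Gauss--Bonnet formula, $2\pi\E(\overline F\cap B)$ is the sum of the total curvature of $F\cap\partial B$, the exterior angles at the crossings, and the total curvature of $B\cap\partial F$. Their integrals in $x$ are $2\pi|F|$, $\rho P(F)\int_{-\pi}^\pi|s\sin s|\,ds=2\pi\rho P(F)$, and $2\pi^2\rho^2\E(F)$.

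A hole of $\overline F\cap B$ would be a component of $\T\setminus\overline F$ lying in $B$, and there is none. Hence $\E(\overline F\cap B)\ge1$ whenever $\overline F\cap B\neq\emptyset$. Arguing in the same way for the complement, we obtain
$$|\{0<u<\rho\}|\le\rho P(F)+\pi\rho^2\E(F),\qquad 0<\rho<h_+,$$
$$|\{-\rho<u<0\}|\le\rho P(F)-\pi\rho^2\E(F),\qquad 0<\rho<h_- .$$
Multiply these by $-g'(\rho)\geq0$ and $g'(-\rho)\geq0$ respectively, integrate in $\rho$ and add.
\end{proof}

\begin{lem}\label{defect}
There is an absolute constant $C_0$ such that, if $1/4\le\theta\le3/4$ and $F$ minimizes \eqref{clean} in class (a), then
$$h^4|\E(F)|\le C_0\|R_F\|_{-1,h}^2 .$$
\end{lem}
\begin{proof}
Rescale so that $h=1$, and lift $F$ to a periodic subset of the plane. The period is at least $2$, and $\Lambda\le8$. We claim that there are absolute constants $\rho_0,\delta>0$ such that each disc in \eqref{discs} has a boundary point $x$ with
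\begin{equation}\label{bad}
\|R_F\|_{H^{-1}(B_{\rho_0}(x))}\ge\delta .
\end{equation}

Suppose not. Exchanging $F$ with its complement, and $\theta$ with $1-\theta$, only changes the sign of $R_F$. So we may assume that there are parameters $\theta_j$, sets $F_j$, and components $U_j$ of $F_j$ bounded by a single Jordan curve $\Gamma_j$, such that $\|R_{F_j}\|_{H^{-1}(B_j(x))}\le1/j$ for all $x\in\Gamma_j$.

For any choice of $x_j\in\Gamma_j$, a subsequence of $\theta_j$ converges and $F_j-x_j$ converges locally in $C^1$. The truncated distances converge locally uniformly, so the limit set has zero residual. By Lemma \ref{res}(ii) it is an array of strips. Thus, for large $j$ and every $x\in\Gamma_j$, the set $F_j$ is as close as we wish in $C^1$, within $B_{10}(x)$, to an array of strips of width $2\theta_j$.

Fix such a $j$. For $x\in\Gamma_j$ let $x^*$ be the first point at which the inner normal from $x$ meets $\partial F_j$ again. The open segment between them lies in $U_j$, so $x^*\in\Gamma_j$. Orient $\Gamma_j$ with $U_j$ on the left, and let $s(x)>0$ be the length of the oriented arc from $x$ to $x^*$. The arcs of length $4$ centred at $x$ and at $x^*$ are disjoint, almost straight, almost parallel, and oppositely oriented. If $y$ is one unit of length ahead of $x$, then $y^*$ is about one unit behind $x^*$. Hence $s(y)\le s(x)-1$. Iterating contradicts $s>0$, and the claim follows.

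Now let there be $n$ discs on the torus, and choose a point $x_i$ satisfying \eqref{bad} on each. By the first paragraph of the proof of Lemma \ref{tube}, each boundary curve has diameter at least $1/4$, and so has length at least $1/8$ in $B_1(x_i)$. The curves are disjoint and the length of $\partial F$ in discs of radius $\rho_0+1$ is bounded. Therefore the discs $B_{\rho_0}(x_i)$ and their periodic translates overlap at most $M$ times, with $M$ absolute.

Choose $\zeta_i\in H^1_0(B_{\rho_0}(x_i))$ with $\|\zeta_i\|_{H^1}=1$ and $\langle R_F,\zeta_i\rangle\ge\delta$. The sum $\zeta$ of all their periodic translates satisfies, on the torus, $\|\zeta\|_{H^1}^2\le Mn$ and $\langle R_F,\zeta\rangle\ge n\delta$. So $\|R_F\|_{-1}^2\ge n\delta^2/M$, and we conclude by \eqref{discs}.
\end{proof}

\subsection{The state and the adjoint state of a pattern}

We assume (H1)--(H3) and take $h=1/N$. The constants $c,C>0$ may depend on the model, but not on $N$ or $\omega$. Primes denote derivatives in $\xi$. For $\theta$ near $\bt$, let $Y,Q$ solve
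\begin{equation}\label{cell}
\left\{\begin{array}{ll}
\partial_tY-DY''=G(t,Y,\chi_-), & (\xi,t)\in I\times(0,T)\\
-\partial_tQ-DQ''=\partial_zG(t,Y,\chi_-)^\top Q, & (\xi,t)\in I\times(0,T)\\
Y'=Q'=0, & (\xi,t)\in\partial I\times(0,T)\\
Y(\xi,0)=z_0,\quad Q(\xi,T)=q_T, & \xi\in I .
\end{array}\right.
\end{equation}
We define
$$S(\xi)=\beta+\int_0^TQ\cdot b(t,Y)\,dt,\qquad g(\xi)=2\int_0^TQ'\cdot DY'\,dt,$$
$$K(\xi)=q_T\cdot Y(\xi,T)+\int_0^T(Q'\cdot DY'-Q\cdot DY'')\,dt .$$

By scaling, the Neumann heat semigroup on $I$ satisfies
$$\|(e^{tD\partial_\xi^2}\psi)'\|_\infty\le Ct^{-1/2}e^{-ct/h^2}\|\psi\|_\infty .$$
So a solution of the heat equation with bounded source and bounded initial value has $\xi$-derivative at most $C\ell(t)$, where
$$\ell(t)=h+t^{-1/2}e^{-ct/h^2}.$$
If the initial value is constant, the bound is $Ch$. Note that
\begin{equation}\label{ell}
\|\ell\|_{L^1(0,T)}\le Ch,\qquad \|\ell\|_{L^{3/2}(0,T)}\le Ch^{1/3},\qquad \ell\le Ch\ \text{ on }[T/4,T].
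\end{equation}

The functions $Y,Q$ are bounded by Gronwall's lemma, so $|Y'|+|Q'|\le Ch$. Averaging \eqref{cell} over $I$, we find $|Y-z_\theta|+|Q-q_\theta|\le Ch^2$, and therefore $S(0)=\phi'(\theta)+O(h^2)$. Now $S(0)$ is continuous in $\theta$, $\phi'(\bt)=0$ and $\phi''(\bt)>0$. Hence for large $N$ there is $\theta_N=\bt+O(h^2)$ for which
$$S(0)=0 .$$
From now on $\theta=\theta_N$, so that $|Y-\bar z|+|Q-\bar q|\le Ch^2$. We set
$$\alpha_N=\int_Ig\,d\xi,\qquad \tau_N=2\pi\int_I\xi g\,d\xi .$$

\begin{lem}\label{oned}
For large $N$ the following hold.

(i) For a.e. $t$ we have $DY'=mv'$ and $DQ'=\tilde mv'$, where
$$|m-\bar b|+h|m'|\le Ch\,\ell(t),\qquad |\tilde m-\bar p|+h|\tilde m'|\le Ch\,\ell(T-t).$$

(ii) The function $g$ is as required in Lemma \ref{tube}, $\alpha_N$ has the expansion stated in Theorem \ref{main}, and $|\tau_N|\le(|\bt-1/2|+o(1))Wh^4$.

(iii) $|S|\le7\alpha_N/(4h_-)$ on $[0,h_+]$, and $|S|\le7\alpha_N/(4h_+)$ on $[-h_-,0]$.

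(iv) $K=K_+-\beta\chi_-$ for a constant $K_+$.
\end{lem}
\begin{proof}
(i) By (H1) and Gronwall's lemma, the difference quotients in time of $Y$ solve heat equations with bounded sources and bounded initial values. The same then holds for $Q$, backwards in time. Thus $\partial_tY$ and $\partial_tQ$ are bounded, $|\partial_tY'|\le C\ell(t)$ and $|\partial_tQ'|\le C\ell(T-t)$.

On each side of $0$ we obtain $|DY'''|=|\partial_tY'-\partial_zG\,Y'|\le C\ell(t)$. At $0$ the function $DY''$ jumps by $b_0=b(t,Y(0,t))$, and $v''$ jumps by $1$. So $V=DY'-b_0v'$ belongs to $W^{2,\infty}(I)$, with $|V''|\le C\ell(t)$. It vanishes at both ends of $I$, whence $|V'|\le Ch\ell(t)$. On $[0,h_+]$,
$$\frac{V(\xi)}{v'(\xi)}=\frac1\theta\int_0^1V'(h_++s(\xi-h_+))\,ds,$$
and there is a similar formula on $[-h_-,0]$. Since $b_0=\bar b+O(h^2)$, the continuous function $m=b_0+V/v'$ has the stated bounds. The proof for $Q$ is the same, the jump of $DQ''$ being $\partial_zb^\top Q|_{\xi=0}=\bar p+O(h^2)$.

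(ii) We have $g=2wv'^2$, with $w=\int_0^T\tilde m\cdot D^{-1}m\,dt$. By (i) and \eqref{ell}, $w=W+O(h^2)$ and $w'=O(h)$. So $g'=2v'(2wv''+w'v')$ has the sign of $v'v''$. The other assertions follow from
$$\int_Iv'^2=\frac{\theta^2(1-\theta)^2h^3}3,\qquad \int_I\xi v'^2=\frac{\theta^2(1-\theta)^2(1-2\theta)h^4}{12}.$$

(iii) By (i),
$$S'=\int_0^T(Q'\cdot b+\partial_zb^\top Q\cdot Y')\,dt=(2W+o(1))v'.$$
Since $S(0)=0$, on $[0,h_+]$ we get $|S|\le(W+o(1))\theta h_+^2=(3/2+o(1))\alpha_N/h_-$. The other side is symmetric.

(iv) On each side of $0$, \eqref{cell} gives
$$K'=q_T\cdot Y'(\xi,T)+\int_0^T(DQ''\cdot Y'-Q\cdot DY''')\,dt=q_T\cdot Y'(\xi,T)-\int_0^T\partial_t(Q\cdot Y')\,dt=0 .$$
The jump of $K$ at $0$ is $-\int_0^TQ(0,t)\cdot b_0\,dt=\beta$, because $S(0)=0$.
\end{proof}

\subsection{An expansion of the cost}

In this subsection $\theta:\Omega\to[0,1]$ is again a function, with state $z$. Let $\hat Y,\hat Q$ be any Lipschitz functions on $\T\times[0,T]$ with $\hat Y(\cdot,0)=z_0$ and $\hat Q(\cdot,T)=q_T$. Their residuals are
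$$r_Y=-\partial_t\hat Y+D\Delta\hat Y+G(t,\hat Y,\theta),\qquad r_Q=\partial_t\hat Q+D\Delta\hat Q+\partial_zG(t,\hat Y,\theta)^\top\hat Q .$$
The error $e=z-\hat Y$ satisfies
\begin{equation}\label{err}
\partial_te-D\Delta e-Ae=r_Y,\qquad e(0)=0,\qquad A=\int_0^1\partial_zG(t,\hat Y+se,\theta)\,ds .
\end{equation}
Multiplying by $\hat Q$ and integrating by parts, we get the exact identity
\begin{equation}\label{id}
\int_\T q_T\cdot z(T)=\int_\T q_T\cdot\hat Y(T)+\int_0^T\langle r_Y,\hat Q\rangle\,dt+\mathcal R,
\end{equation}
where
$$\mathcal R=\int_0^T\langle r_Q,e\rangle\,dt+\int_0^T\!\!\int_\T\hat Q\cdot\big(G(t,z,\theta)-G(t,\hat Y,\theta)-\partial_zG(t,\hat Y,\theta)e\big).$$

Let $(\varphi_j)$ be an orthonormal basis of eigenfunctions of $-\Delta$ on $\T$. The eigenvalues $\mu_j$ are those listed in (H3). For $R=\sum R_j\varphi_j\in H^{-1}(\T)$ put
$$\mathcal B(R)=\sum_j\sigma(\mu_j)R_j^2 .$$
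By Duhamel's formula, $|e_\mu|\le C/(1+\mu)$, and $\mu e_\mu(t)\to D^{-1}\bar b(t)$ for $t>0$ as $\mu\to\infty$. So $\mu\sigma(\mu)\to W$. Together with (H3) this gives, for small $h$,
\begin{equation}\label{coer}
\mathcal B(R)\ge c\|R\|_{-1}^2,\qquad \mathcal B(R)\ge\frac W2\|R\|_{-1,h}^2 .
\end{equation}

The map $\theta\mapsto z$ takes weak-$*$ convergent sequences to uniformly convergent ones. This follows from the parabolic H\"older estimates and uniqueness for \eqref{state}.

\begin{lem}\label{exp}
Consider a sequence along which $h\to0$, $\theta\to\bt$ weakly-$*$, and $\hat Y\to\bar z$, $\hat Q\to\bar q$ uniformly. Suppose that for each term there are $R\in H^{-1}(\T)$ and $X\ge\|R\|_{-1}$ such that
\begin{equation}\label{near}
\|r_Y(t)-\bar b(t)R\|_{-1}\le C\ell(t)X,\qquad \|r_Q(t)-\bar p(t)R\|_{-1}\le C\ell(T-t)X .
\end{equation}
Then $\mathcal R=\mathcal B(R)+o(1)X^2$.
\end{lem}
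\begin{proof}
We write $L^pH^s$ for $L^p(0,T;H^s(\T))$. Products of two functions from the unit ball of $H^1$ form a precompact subset of $L^1$. Hence
\begin{equation}\label{weak}
\|(\theta-\bt)\zeta\|_{-1}\le o(1)\|\zeta\|_{H^1}\quad\text{uniformly in }\zeta .
\end{equation}
Let $e^0=\sum R_je_{\mu_j}(t)\varphi_j$. It solves $\partial_te^0-D\Delta e^0-\bar Ae^0=\bar bR$, and $\|e^0\|_{L^\infty H^1}\le CX$. The difference $e^1=e-e^0$ vanishes at $t=0$ and solves
$$\partial_te^1-D\Delta e^1-Ae^1=s,\qquad s=r_Y-\bar bR+(A-\bar A)e^0 .$$
We have $A-\bar A=(\theta-\bt)\partial_zb(t,\bar z)+o(1)$ uniformly. So \eqref{near} and \eqref{weak} give $\|s(t)\|_{-1}\le(C\ell(t)+o(1))X$.

We use maximal regularity: for $1<p<\infty$,
$$\|e^1\|_{L^pH^1}+\|e^1\|_{L^\infty H^{-1}}\le C_p\|s\|_{L^pH^{-1}} .$$
For $A=0$ this is de Simon's theorem \cite{dS} in the Hilbert space $H^{-1}$. A bounded $A$ is absorbed by means of $\|\zeta\|_{L^2}\le\epsilon\|\zeta\|_{H^1}+C_\epsilon\|\zeta\|_{-1}$ and Gronwall's lemma.

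Apply this estimate first with $p=3/2$. Then apply it with $p=3$ to $\eta e^1$, where $\eta(t)$ is smooth, zero on $[0,T/4]$ and one on $[T/2,T]$. The source is now $\eta s+\dot\eta e^1$. By \eqref{ell},
$$\|e^1\|_{L^{3/2}H^1}+\|e^1\|_{L^\infty H^{-1}}+\|e^1\|_{L^3(T/2,T;H^1)}=o(1)X .$$
In particular $\|e^1\|_{L^2L^2}^2\le\|e^1\|_{L^1H^1}\|e^1\|_{L^\infty H^{-1}}=o(1)X^2$.

The norm of $r_Q$ is at most $CX$ both in $L^\infty(0,T/2;H^{-1})$ and in $L^{3/2}(T/2,T;H^{-1})$. So $\int\langle r_Q,e^1\rangle\,dt=o(1)X^2$. Also $\int\langle r_Q-\bar pR,e^0\rangle\,dt=O(h)X^2$. By Taylor's formula,
$$\mathcal R=\int_0^T\langle R,\bar p\cdot e^0\rangle\,dt+\frac12\int_0^T\!\!\int_\T\bar q\cdot\partial_z^2G(t,\bar z,\theta)[e^0,e^0]+o(1)X^2 .$$
By \eqref{weak} we may replace $\theta$ by $\bt$. The two integrals then add up to $\mathcal B(R)$.
\end{proof}

The choice $\hat Y=\bar z$, $\hat Q=\bar q$, $R=\theta-\bt$ makes the left sides of \eqref{near} vanish. Since $\phi'(\bt)=0$, it gives
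\begin{equation}\label{lead}
4(\Phi(\theta)-\Phi(\bt))=(1+o(1))\,\mathcal B(\theta-\bt)\qquad\text{as }\theta\to\bt\text{ weakly-}* .
\end{equation}

\subsection{Comparison of an arbitrary subregion with a pattern}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\omega$ have finite perimeter, and let $F\subset\T$ be any regular set, with truncated distance $u$. In \eqref{id} we take the control $\chi_\omega$ and
$$\hat Y(x,t)=Y(u(x),t),\qquad \hat Q(x,t)=Q(u(x),t).$$
By \eqref{cell},
\begin{equation}\label{rY}
r_Y=D\big(\Delta\hat Y-Y''(u)\big)+(\chi_\omega-\chi_F)\,b(t,\hat Y).
\end{equation}
Since $Y'(u)=0$ outside $O$, the first two terms on the right of \eqref{id} add up to
$$\int_\T(K-g)(u)+\int_\T(\chi_\omega-\chi_F)(S(u)-\beta).$$
Lemma \ref{oned}(iv) now gives
\begin{equation}\label{key}
\begin{aligned}
4J_{\alpha_N}(\omega)=4K_+&+\Big[\alpha_NP(F)-\int_\T g(u)\Big]\\
&+\Big[\alpha_N\big(P(\omega)-P(F)\big)+\int_\T(\chi_\omega-\chi_F)S(u)\Big]+\mathcal R .
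\end{aligned}
\end{equation}
If $\omega=F$ is an $(N,\theta_N)$-pattern, then $z=\hat Y$ and the last three terms vanish. So the patterns have cost $K_+$. In particular $K_+\to\Phi(\bt)$ as $N\to\infty$.

Suppose that (i), or (ii), fails for infinitely many $N$. For these $N$ there is a subregion $\omega$ which is not an $(N,\theta_N)$-pattern and satisfies $J_{\alpha_N}(\omega)\le K_+$, respectively $J_{\alpha_N}(\omega)+Wh^4n(\omega)\le K_+$. (The second assertion of (i) follows from the first.) Then $\Phi(\chi_\omega)\to\Phi(\bt)$, and (H2) implies that $\chi_\omega\to\bt$ weakly-$*$.

Let $F$ minimize \eqref{clean}, in class (a) for (i) and in class (b) for (ii). By Lemma \ref{tube}, the first bracket in \eqref{key} is at least $-\tau_N\E(F)$. We have $u\ge0$ on $\omega\setminus F$ and $u\le0$ on $F\setminus\omega$. So by \eqref{gain} and Lemma \ref{oned}(iii), the second bracket is at least $\alpha_N|\omega\triangle F|/(4h)$.

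To estimate $\mathcal R$, put
$$R=R_F+\chi_\omega-\chi_F,\qquad X=\|R\|_{-1}+h|\omega\triangle F|^{1/2}.$$
We apply Lemma \ref{res}(i) to \eqref{rY}, and to its analogue for $r_Q$:
$$r_Y=m(u)R+(\chi_\omega-\chi_F)\big(b(t,\hat Y)-m(u)\big),$$
$$r_Q=\tilde m(u)R+(\chi_\omega-\chi_F)\big(\partial_zb(t,\hat Y)^\top\hat Q-\tilde m(u)\big).$$
Multiplication by $\psi$ has norm at most $C\|\psi\|_{W^{1,\infty}}$ on $H^{-1}(\T)$, and $|\nabla u|\le1$. Hence Lemma \ref{oned}(i) yields \eqref{near}, and Lemma \ref{exp} yields $\mathcal R=\mathcal B(R)+o(1)X^2$. We absorb the error using \eqref{coer} and $\alpha_N\ge ch^3$. For large $N$ we obtain
\begin{equation}\label{final}
4(J_{\alpha_N}(\omega)-K_+)\ge\Xi-\tau_N\E(F),\qquad \Xi=\frac12\mathcal B(R)+\frac{\alpha_N}{8h}|\omega\triangle F| .
\end{equation}
It suffices to show that $\Xi=0$. For then $\omega=F$ and $R_F=0$, so $\omega$ is a pattern by Lemma \ref{res}(ii), which is a contradiction.

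(i) Let $\varepsilon_0\le\min\{1/10,\,1/(2000C_0)\}$. For large $N$ we have $\alpha_N/(8h)\ge Wh^2/400$ and $|\tau_N|\le Wh^4/(1600C_0)$. Moreover
$$\|R_F\|_{-1,h}^2\le2\|R\|_{-1,h}^2+2h^2|\omega\triangle F| .$$
By \eqref{coer} and Lemma \ref{defect},
$$\Xi\ge\frac W{800}\|R_F\|_{-1,h}^2\ge\frac{Wh^4}{800C_0}|\E(F)|\ge2|\tau_N\E(F)| .$$
So \eqref{final} gives $\Xi=0$.

(ii) Each disc in \eqref{discs} is bounded by its own contractible curve of $\partial F\subset\partial\omega$. A boundary arc which joins opposite sides of $\Omega$ extends to non-contractible curves, so there are at most $4n(\omega)$ contractible ones. Hence $|\tau_N\E(F)|\le4Wh^4n(\omega)$, and again \eqref{final} gives $\Xi=0$.

(iii) In this part areas and perimeters are taken in $\Omega$. For $E\subset\Omega$ with $|E|=\bt$, let $\mathcal D(E)=\int_\Omega|\nabla\psi|^2$, where $-\Delta\psi=\chi_E-\bt$ and $\partial_\nu\psi=0$. Shrink the periodic extension of $E$ by a large integer factor $M$. By \eqref{lead}, the resulting subregion has cost
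$$\Phi(\bt)+(W+o(1))\mathcal D(E)M^{-2}+\alpha_NMP(E).$$
For the best $M$ this equals
\begin{equation}\label{cost}
\Phi(\bt)+(3+o(1))\Big(\frac14W\alpha_N^2P(E)^2\mathcal D(E)\Big)^{1/3}.
\end{equation}
Since $\theta_N=\bt+O(h^2)$, the same computation shows that $K_+$ is given by \eqref{cost} with $P^2\mathcal D=\bt^2(1-\bt)^2/3$.

For small $\bt$ let $E$ be a quarter disc at a corner of $\Omega$. Then $P(E)^2=\pi\bt$, and the embedding $H^1\subset L^4$ gives $\mathcal D(E)\le C_1\bt^{3/2}$ with $C_1$ absolute. If $\bt$ is below an absolute constant, the array of discs therefore costs less than $K_+$. For $\bt$ near $1$ we use complements. By (ii), every regular subregion with $n(\omega)=0$ costs at least $K_+$. Decreasing $\varepsilon_0$ if necessary, we get (iii).
\end{proof}

Let us remark that (i) gives information for every small price. Adding the inequalities which express optimality at two prices, we see that $\alpha_{N+1}<\alpha_N$, and that for $\alpha_{N+1}<\alpha<\alpha_N$ every solution of \eqref{P} has $N\le P(\omega)\le N+1$. Since $\min J_\alpha$ is monotone in $\alpha$, \eqref{cost} gives, under the assumptions of (i),
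$$\min J_\alpha=\Phi(\bt)+(1+o(1))\Big(\frac94W\bt^2(1-\bt)^2\alpha^2\Big)^{1/3}\qquad\text{as }\alpha\to0 .$$

\subsection{Examples}

We check the hypotheses in two situations. We use \eqref{id} on $\Omega$, with $\hat Y=z_\vartheta$ and $\hat Q=q_\vartheta$ for a constant $\vartheta$, and we write $\rho=\theta-\vartheta$.

\medskip
\noindent{\bf Example 1 (optimal harvesting).} Consider a population with diffusion coefficient $d$, constant growth rate $a$ and constant initial density $y_0>0$, harvested in $\omega$ with an effort between $0$ and $L$. By \cite[Section 2]{AACM}, after reversing time, the maximal harvest is $y_0\int_\Omega(1-z(x,T))\,dx$, where
$$\partial_tz-d\Delta z=a(z-1)-L\chi_\omega z^+,\qquad \partial_\nu z=0,\qquad z(x,0)=1 .$$
Assume that the season is short, in the sense that
$$L\int_0^Te^{(a-L)t}dt<1 .$$
This says that the solution for $\omega=\Omega$ stays positive. By comparison, $0<z\le1$ for every density $\theta$, and the positive part may be dropped. Up to a constant, the regional harvesting problem of \cite{AACM} is then \eqref{P}, with $f=a(z-1)$, $b=-Lz$ and $q_T=y_0$. Identity \eqref{id} becomes
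$$\Phi(\theta)=\phi(\vartheta)+\phi'(\vartheta)\int_\Omega\rho+L^2\int_0^T\!\!\int_0^tq_\vartheta(t)z_\vartheta(s)\big\langle\rho,e^{(t-s)(d\Delta+a-L\theta)}\rho\big\rangle\,ds\,dt .$$
The last term is positive if $\rho\ne0$. So (H2) holds with any prescribed $\bt\in(0,1)$, for the price $\beta=L\int_0^T\bar q\bar z\,dt$. Moreover $\sigma(\mu)=-L\int_0^T\bar qe_\mu\,dt>0$ and $W=L\beta/d$, so (H3) holds too. For $\bt=1/2$ the optimal strips have width $(1+o(1))(24d\alpha_N/(L\beta))^{1/3}$, and half of this along a side of $\Omega$.

\medskip
\noindent{\bf Example 2 (any system with fast diffusion).} Let (H1) hold and $D=dD_0$. Assume that $\phi$ has a unique minimizer $\bt$ in $[0,1]$, that $0<\bt<1$, and that $\phi''(\bt)>0$ and $W>0$. These conditions involve only ordinary differential equations and do not depend on $d$. We claim that (H2) and (H3) hold for all large $d$.

For (H3), note that $\sigma$ depends on $d$ and $\mu$ only through $d\mu$, and that $\mu\sigma(\mu)\to W$. For (H2), let $\vartheta$ be the mean of $\theta$ and $X^2=\langle\rho,(-\Delta)^{-1}\rho\rangle\le1$. Let $e^0$ solve \eqref{err} with $A$ replaced by $0$. Expansion in eigenfunctions gives $\|e^0\|_{L^\infty H^1}\le CX/d$. The energy estimate then gives
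$$\|e-e^0\|_{L^2L^2}+d^{1/2}\|\nabla(e-e^0)\|_{L^2L^2}\le CX/d .$$
Hence $\mathcal R=\int\langle r_Q,e^0\rangle\,dt+O(d^{-3/2})X^2$. Computing this integral mode by mode, we get, uniformly in $\theta$ as $d\to\infty$,
$$\Phi(\theta)=\phi(\vartheta)+d^{-1}\big(W_0(\vartheta)+o(1)\big)X^2,$$
where $W_0(\vartheta)$ is defined as $W$, with $\vartheta,D_0$ in place of $\bt,D$. If $\Phi(\theta)\le\phi(\bt)$ and $d$ is large, then $\vartheta$ is close to $\bt$, so $W_0(\vartheta)\ge W_0(\bt)/2>0$. This forces $X=0$ and $\vartheta=\bt$.

\section{The best subregion for the control of an age-structured pest}

The pest model of \cite{AACM} is
\begin{equation}\label{age}
\left\{\begin{array}{l}
\partial_ty+\partial_ay+\mu_0(a)y-d\Delta y=-\mathcal M\Big(\int_0^{a_\dagger}y\,da\Big)y-\chi_\omega(x)\mathrm u(x,t)y\\
\partial_\nu y=0\ \text{ on }\partial\Omega\\
y(x,0,t)=\int_0^{a_\dagger}\beta_0(a)y(x,a,t)\,da\\
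y(x,a,0)=y_0(x,a),
\end{array}\right.
\end{equation}
for $x\in\Omega$, age $a\in(0,a_\dagger)$ and $t>0$. The effort satisfies $0\le\mathrm u\le L$. We keep the standing assumptions of \cite{AACM}. The fertility $\beta_0\in C([0,a_\dagger])$ and the mortality $\mu_0\in C([0,a_\dagger))$ are nonnegative, and $\int_0^{a_\dagger}\mu_0=+\infty$. The datum $y_0$ is bounded and nonnegative. The function $\mathcal M$ is $C^1$, with $\mathcal M(0)=0$, $\mathcal M'>0$ on $(0,\infty)$ and $\mathcal M(+\infty)=+\infty$.

We begin with the finite horizon problem formulated there, in which $\mathrm u\equiv L$:
\begin{equation}\label{PT}
\underset{\omega\subset\Omega}{Minimize}\quad\int_0^{a_\dagger}\!\!\int_\Omega y(x,a,T)\,dx\,da+\alpha P(\omega)+\beta|\omega| .
\end{equation}
Let $y_0$ depend on age only. Let $\eta(a,t)$ be the solution of \eqref{age} with zero right-hand side, and $\mathcal N(t)=\int_0^{a_\dagger}\eta\,da$. Separating variables as in \cite{AACM}, we have $y=\eta(a,t)z(x,t)$, where $z$ solves \eqref{state} with
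$$f=-\mathcal M(\mathcal N(t)z)z,\qquad b=-Lz,\qquad z_0=1 .$$
So \eqref{PT} is \eqref{P} with $q_T=\mathcal N(T)$. We assume:
\begin{description}
\item[{\bf (H1')}] $y_0=y_0(a)$, and $\mathcal N$ is positive and Lipschitz on $[0,T]$;
\item[{\bf (H2')}] $\mathcal M\in C^3$, and $\kappa_0:=\max\{s\mathcal M'(s)+s^2\mathcal M''(s):0\le s\le\max\mathcal N\}<2\pi^2d$;
\item[{\bf (H3')}] $\phi$ has a unique minimizer $\bt$ in $[0,1]$, with $0<\bt<1$ and $\phi''(\bt)>0$.
\end{description}
Hypothesis (H1') holds for the stable age distribution, for which $\mathcal N$ is an exponential. Without the logistic term we would have $\phi(\vartheta)=\mathcal N(T)e^{-L\vartheta T}+\beta\vartheta$. So if $\mathcal M$ is small in $C^3([0,\max\mathcal N])$, then (H2') holds, and (H3') holds with any prescribed $\bt$ for a suitable $\beta$.

\begin{teo}\label{pest}
Under (H1')--(H3'), all the conclusions of Theorem \ref{main} hold for Problem \eqref{PT}, with $W=L\beta/d$.
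\end{teo}
\begin{proof}
For every $\theta$ we have $c\le z\le1$, so (H1) holds after a cut-off. Since $\phi'(\bt)=0$, we have $W=L^2d^{-1}\int_0^T\bar q\bar z\,dt=L\beta/d>0$.

Let $\vartheta=\int_\Omega\theta$, $U=\log z$ and $\overline U=\int_\Omega U$. The second derivative of $U\mapsto\mathcal M(\mathcal Ne^U)$ is at most $\kappa_0$ for $U\le0$. Taylor's formula and Poincar\'e's inequality give
$$\begin{aligned}
\frac{d\overline U}{dt}&=d\int_\Omega|\nabla U|^2-\int_\Omega\mathcal M(\mathcal Ne^U)-L\vartheta\\
&\ge\Big(d-\frac{\kappa_0}{2\pi^2}\Big)\int_\Omega|\nabla U|^2-\mathcal M(\mathcal Ne^{\overline U})-L\vartheta .
\end{aligned}$$
The function $\log z_\vartheta$ satisfies the corresponding equation without the gradient term. By Gronwall's lemma and Jensen's inequality,
$$\Phi(\theta)\ge\phi(\vartheta)+c\int_0^T\!\!\int_\Omega|\nabla z|^2 .$$
If $\nabla z\equiv0$ then $\theta$ is constant, so (H2) follows from (H3').

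Finally take $\theta=\bt+s\varphi$, where $\varphi$ is a normalized Neumann eigenfunction with eigenvalue $\mu>0$, and let $s\to0$. By \eqref{lead} we get $\sigma(\mu)\ge c\mu\int_0^Te_\mu^2\,dt>0$. As $2\sigma(0)=\phi''(\bt)>0$, (H3) holds.
\end{proof}

In \cite{AACM}, Problem \eqref{PT} stands in for the real aim, which is eradication.

\begin{defi}
A subregion $\omega$ is \emph{eradicating} if for every $y_0$ there is an effort $0\le\mathrm u\le L$ for which the solution of \eqref{age} tends uniformly to $0$ as $t\to+\infty$.
\end{defi}

Let $r^*$ be the root of $\int_0^{a_\dagger}\beta_0(a)e^{-\int_0^a\mu_0-ra}da=1$, and let $\lambda_1^\omega$ be the least Neumann eigenvalue of $-d\Delta+L\chi_\omega$. By \cite[Theorem 4]{AACM}, an eradicating subregion has $\lambda_1^\omega\ge r^*$, and a subregion with $\lambda_1^\omega>r^*$ is eradicating.

We no longer assume (H1')--(H3'). Let $0<r^*<L$, let $N\ge1$ be any integer, and $h=1/N$. The eigenvalue of the $(N,\theta)$-patterns increases strictly from $0$ to $L$ with $\theta$, so it equals $r^*$ for exactly one $\theta\in(0,1)$. For this $\theta$ put
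$$k_+=\sqrt{r^*/d},\qquad k_-=\sqrt{(L-r^*)/d},\qquad s_\pm=k_\pm h_\pm .$$
The principal eigenfunction on $I$ is
$$Z(\xi)=\frac{\cosh (k_-(\xi+h_-))}{\cosh s_-}\quad(\xi\le0),\qquad Z(\xi)=\frac{\cos (k_+(h_+-\xi))}{\cos s_+}\quad(\xi\ge0),$$
and $\theta$ is determined by $s_+<\pi/2$ and
$$\kappa:=Z'(0)=k_-\tanh s_-=k_+\tan s_+ .$$

\begin{teo}\label{erad}
There are absolute constants $\varepsilon_1,\varepsilon_2>0$ with the following properties.

(i) Assume that
\begin{equation}\label{cond}
\frac14\le\theta\le\frac34,\qquad \frac{s_-\tan s_+}{s_+\tanh s_-}\le\frac{13}{10},\qquad \Big|\frac{1+s_-^2}{\cosh^2s_-}-\frac{1-s_+^2}{\cos^2s_+}\Big|\le\varepsilon_1s_+^4 ,
\end{equation}
and let $\alpha/\beta=2dL^{-1}\int_IZ'^2$. Then every $\omega\subset\Omega$ with $\lambda_1^\omega\ge r^*$ satisfies
$$\alpha P(\omega)+\beta|\omega|\ge\alpha N+\beta\theta,$$
with equality exactly for the $(N,\theta)$-patterns. In particular, $\theta$ is the infimum of the areas of the eradicating subregions with $P(\omega)\le N$.

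(ii) Conditions \eqref{cond} hold if $|r^*/L-1/2|\le\varepsilon_2$ and $L/(dN^2)\le\varepsilon_2$.
\end{teo}
\begin{proof}
(i) Dividing $L$ and $r^*$ by $d$, we may take $d=1$. We normalize $\beta=L$, so that $\alpha=\int_Ig$ with $g=2Z'^2$. This $g$ is as required in Lemma \ref{tube}, and a direct integration gives
$$\tau:=2\pi\int_I\xi g\,d\xi=\pi\Big(\frac{1+s_-^2}{\cosh^2s_-}-\frac{1-s_+^2}{\cos^2s_+}\Big).$$

We may assume $P(\omega)<\infty$, and we work on $\T$. The principal eigenfunction of $\omega$ extends to a positive eigenfunction on $\T$. Hence the form
$$\mathcal Q(\zeta)=\int_\T|\nabla\zeta|^2+(L\chi_\omega-r^*)\zeta^2$$
is nonnegative on $H^1(\T)$. Let $F$ minimize \eqref{clean} in class (a), and put $\psi=Z(u)$ and $S=L(1-Z^2)$. From $Z''=(L\chi_--r^*)Z$ and $Z(0)=1$ we get $Z'^2-ZZ''=K_+-L\chi_-$, for a constant $K_+$. Substituting this in $\mathcal Q(\psi)$, we find the analogue of \eqref{key}:
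\begin{equation}\label{key2}
\begin{aligned}
\alpha P(\omega)+L|\omega|=4K_+&+\Big[\alpha P(F)-\int_\T g(u)\Big]\\
&+\Big[\alpha\big(P(\omega)-P(F)\big)+\int_\T(\chi_\omega-\chi_F)S(u)\Big]+\mathcal Q(\psi).
\end{aligned}
\end{equation}
The same identity with $\omega=F$ equal to a pattern shows that $K_+=\alpha N+L\theta$. By Lemma \ref{tube}, the first bracket is at least $-\tau\E(F)$.

For the second bracket, note that
\begin{equation}\label{hpm}
h_+=\frac\kappa{k_+^2}\,\frac{s_+}{\tan s_+},\qquad h_-=\frac\kappa{k_-^2}\,\frac{s_-}{\tanh s_-}.
\end{equation}
On $[0,h_+]$ the function $Z'$ is concave, and on $[-h_-,0]$ we have $Z''\le k_-^2$. Therefore
$$\alpha\ge\frac23\kappa^2h_++\frac2{k_-^2}\int_{-h_-}^0Z'^2Z''=\frac23\Big(\kappa^2h_++\frac{\kappa^3}{k_-^2}\Big)\ge\frac23\,\frac{L\kappa^3}{k_+^2k_-^2}\,\frac{s_+}{\tan s_+}.$$
On $[-h_-,0]$ this gives $|S|\le L\kappa^2/k_-^2\le3\alpha/(2h_+)$. On $[0,h_+]$, by \eqref{cond}, it gives $|S|\le L\kappa^2/k_+^2\le39\alpha/(20h_-)$. Using \eqref{gain}, we deduce from \eqref{key2} that
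\begin{equation}\label{final2}
\alpha P(\omega)+L|\omega|-4K_+\ge\Xi-\tau\E(F),\qquad \Xi=\mathcal Q(\psi)+\frac\alpha{20h}|\omega\triangle F| .
\end{equation}

From here on $c$ and $C$ are absolute. The second condition in \eqref{cond} implies $s_\pm\le1$. With the first condition and \eqref{hpm}, it also implies $cL\le k_\pm^2\le L$. It follows that
$$s_+^2\le Lh^2\le C,\qquad Z\le C,\qquad \alpha\ge cL^2h^3 .$$
The explicit formulas show that $m=Z'/v'$ satisfies $cL\le|m|\le CL$ and $|m'|\le CL/h$. By Lemma \ref{res}(i),
$$r:=-\Delta\psi+(L\chi_\omega-r^*)\psi=-m(u)R_F+L(\chi_\omega-\chi_F)\psi .$$
The Cauchy--Schwarz inequality for $\mathcal Q$ gives $\langle r,\zeta\rangle^2\le\mathcal Q(\psi)\mathcal Q(\zeta)$, so $\|r\|_{-1,h}^2\le C\mathcal Q(\psi)$. Multiplication by $L/m(u)$ has norm at most $C$ for $\|\cdot\|_{-1,h}$. Hence, by Lemma \ref{defect},
$$s_+^4|\E(F)|\le C_0L^2\|R_F\|_{-1,h}^2\le C\big(\mathcal Q(\psi)+L^2h^2|\omega\triangle F|\big)\le C\,\Xi .$$
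If $\varepsilon_1$ is small enough, the right side of \eqref{final2} is at least $\Xi/2$. This proves the inequality. Equality forces $\Xi=0$, so $\omega=F$ and $R_F=0$, and $\omega$ is a pattern by Lemma \ref{res}(ii). The last assertion follows because the $(N,\theta')$-patterns are eradicating for $\theta'>\theta$.

(ii) Let $L/(dN^2)\to0$ and $r^*/L\to1/2$. Then $s_\pm\to0$, and \eqref{hpm} gives $\theta\to1/2$ and $s_-/s_+\to1$. The difference in the last condition of \eqref{cond} equals $(s_+^4-s_-^4)/3+O(s_+^6)=o(s_+^4)$. So all three conditions eventually hold.
\end{proof}

\end{document}
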